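# The cost of repeated poles in tangential rational Krylov subspaces for symmetric Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a tangential rational Krylov subspace must grow when it may use only $q$ distinct poles, and hence only $q$ sparse factorizations. The setting is $AX+XA^T+BB^T=0$, where $A$ is symmetric negative definite with condition number $\kappa$ and $B$ has any rank. The target is a trace-norm projection error within a constant factor of that of the best $r$-dimensional subspace. If the poles are fixed in advance, $\Theta(\kappa^{1/(4q)}r)$ single-vector solves are sufficient and, in the worst case, necessary. Adapting the $q$ poles to the data saves a factor of exact order $\min\{q,\,1+q^{-1}\log\kappa\}$. All constants are independent of the matrix size, the rank of $B$, and the accuracy. With one fixed pole per decade of the spectrum, $20r$ solves give a spectral-norm projection error of at most $30\lambda_{r+1}(X)$. We also show that fixed poles cannot give the same guarantee for approximate solutions of the form $VYV^T$.

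## 1. Introduction

We consider the Lyapunov equation

$$AX+XA^T+BB^T=0, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric, the spectrum of $-A$ lies in $[a,b]$ with $0<a<b$, and $B\in\mathbb R^{n\times p}$. Put $\kappa=b/a$. The solution is the controllability Gramian of $x'=Ax+Bu$, whose dominant eigenspaces are basic objects of model reduction.

When $p$ is large, the tangential rational Krylov subspace method (RKSM) of Druskin, Simoncini and Zaslavsky [7] keeps the search space small by expanding it in selected directions only. Each step uses a new pole and requires a new factorization. In their sketched variant, Zhang and Xue [17] separate the point at which a direction is selected from the pole used in the solve, so that a few factorizations can be stored and reused. With six poles they report shorter runtimes and only moderately larger spaces. This raises the question studied here. *If only $q$ poles are available, how many solves does a tangential space need to compete with the best subspace of dimension $r$?*

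Reusing poles is an old idea; see Penzl's cyclic method [11]. Convergence rates for prescribed poles follow from rational approximation [2, 6], and the quantity $\kappa^{1/4}$ is familiar from the extended Krylov method [10]. These estimates treat every $B$ as a worst case. They give dimensions proportional to $p\log(1/\epsilon)$ for accuracy $\epsilon$, however small the numerical rank of $X$ may be. Townsend and Wilber [13] improve on this when the singular values of $B$ decay, but their bounds do not compare with the eigenvalues of the given $X$. Reduced basis theory does compare with optimal subspaces [3, 5], but it allows a new pole for every vector. For stored poles, Xue and Zhang [16, Proposition 3.1] bound the effect of one expansion. We know of no earlier comparison with the optimal subspace under a limit on the number of poles.

We answer the question up to absolute constants. In the trace norm, the worst-case number of solves is of order

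$$\kappa^{1/(4q)}\,r\quad\text{for poles fixed in advance},\qquad \frac{\kappa^{1/(4q)}\,r}{\min\{q,\,1+q^{-1}\log\kappa\}}\quad\text{for poles adapted to the data}.$$

Neither $p$ nor $\log(1/\epsilon)$ appears. The main step is the upper bound. We imitate an optimal step with a free pole by a short chain of solves with a stored pole, and show that the inexact imitation does not spoil later steps. The directions are defined through auxiliary Gramians. Thus the upper bounds describe what these spaces can achieve, and are not guarantees for the residual-based selection rule of [17]. The lower bounds hold for every selection rule.

Section 2 defines the spaces and collects standard identities. Section 3 gives the construction. The upper and lower bounds are proved in sections 4 and 5, and section 6 concludes.

## 2. Background

Throughout, $M=-A$, which we may take to be diagonal. The letters $C$ and $c$ denote positive absolute constants, and $\preceq$ is the Loewner order.

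### 2.1. Tangential spaces with repeated poles

Let $\Sigma\subset[0,\infty)$ be finite. A sequence of $m$ *solves with poles in $\Sigma$* has the form

$$u_j=(M+s_jI)^{-1}v_j,\qquad s_j\in\Sigma,\qquad v_j\in\operatorname{span}(B)+\operatorname{span}\{u_1,\dots,u_{j-1}\}.$$

It generates $\mathcal U=\operatorname{span}\{u_1,\dots,u_m\}$ and $\mathcal V=\operatorname{span}(B)+\mathcal U$. With real poles and exact arithmetic, the search spaces of [7] and [17] have the form $\mathcal V$, whatever sketch is used.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X$, with $\lambda_j=0$ for $j>n$, and put $\varepsilon_r=\sum_{j>r}\lambda_j$. The *projection error* of a subspace $\mathcal S$ is

$$E(\mathcal S)=QXQ,$$

where $Q$ is the orthogonal projector onto $\mathcal S^\perp$. Its trace, $\int_0^\infty\|Qe^{tA}B\|_F^2\,dt$, is the energy of the impulse response that $\mathcal S$ misses. Over subspaces of dimension $r$, the least trace is $\varepsilon_r$ and the least spectral norm is $\lambda_{r+1}$. Both norms decrease as $\mathcal S$ grows. We prove upper bounds for $\mathcal U$ and lower bounds for $\mathcal V$, so each holds for both spaces.

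**Definition 2.1.** Let $\Lambda_{\rm fix}(\kappa,q)$ be the infimum of the numbers $\Lambda$ for which there are $K<\infty$ and a set $\Sigma$ of at most $q$ poles with the following property. For every $M$ with spectrum in $[a,b]$, every $B$, and every $r\ge1$, some sequence of at most $\Lambda r$ solves with poles in $\Sigma$ gives $\operatorname{tr}E(\mathcal V)\le K\varepsilon_r$. Define $\Lambda_{\rm ad}(\kappa,q)$ in the same way, but let $\Sigma$ depend on $M$, $B$ and $r$.

The constant $K$ may depend on $\kappa$ and $q$, although it will be absolute in our upper bounds. We write

$$\ell=q^{-1}\log\kappa,\qquad \nu=e^{\ell/4}=\kappa^{1/(4q)}.$$

If $\varepsilon_r=0$, then $r$ solves with any one pole give $E(\mathcal U)=0$. Indeed, $\operatorname{range}(X)$ is the smallest $M$-invariant subspace containing $\operatorname{span}(B)$, so some solve enlarges $\mathcal U$ until $\mathcal U=\operatorname{range}(X)$. We therefore assume $\varepsilon_r>0$ in the upper bounds.

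### 2.2. Gramians and effective rank

For a block $W$, let $X(W)$ solve $MX+XM=WW^T$. Then $X=X(B)$ and

$$X(W)=\frac1{2\pi}\int_{\mathbb R}(M+i\omega I)^{-1}WW^T(M-i\omega I)^{-1}\,d\omega. \tag{2.1}$$

More generally, let $L\succ0$ be symmetric and let $Z(w)$ solve $LZ+ZL=ww^T$. The identity behind the ADI iteration is

$$Z(w)=Z\big((L-\mu I)z\big)+2\mu zz^T,\qquad z=(L+\mu I)^{-1}w,\quad\mu>0. \tag{2.2}$$

It can be checked entrywise in an eigenbasis of $L$.

Fix a level $\tau>0$. For $Z\succeq0$, let $n_\tau(Z)$ be the number of eigenvalues greater than $\tau$, and put

$$\Pi(Z)=Z(\tau I+Z)^{-1},\qquad \rho(Z)=\operatorname{tr}\Pi(Z).$$

The *effective rank* $\rho$ is familiar from ridge regression. It satisfies

$$n_\tau(Z)\le2\rho(Z),\qquad \sum_j\min\{\lambda_j(Z),\tau\}\le2\tau\rho(Z). \tag{2.3}$$

Finally, suppose that $LZ+ZL^*=F$ for some complex matrix $L$. Multiplying by $(\tau I+Z)^{-1}$ and taking traces gives

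$$\operatorname{tr}\big[(L+L^*)\Pi(Z)\big]=\operatorname{tr}\big[F(\tau I+Z)^{-1}\big]. \tag{2.4}$$

## 3. A tangential construction with stored poles

Starting from $W=B$, we repeatedly choose a unit vector $d\in\mathbb R^p$ and a real rational function $\phi$, and replace $W$ by

$$W^+=W(I-dd^T)+\phi(M)Wdd^T. \tag{3.1}$$

With $w=Wd$, this changes $WW^T$ only by replacing the term $ww^T$ with $\phi(M)ww^T\phi(M)$. For $\phi(z)=(z-s)/(z+s)$, it is the tangential ADI update [15]. We shall instead choose the zero of $\phi$ independently of its pole.

### 3.1. Filters with a prescribed zero

For $s>0$, put $h_s(z)=(z+s)^2/(4zs)$. For $x,x'>0$ we have $h_s(x)=\cosh^2(\frac12\log\frac xs)\ge1$ and

$$h_s(x')\le e^{|\log(x'/x)|}h_s(x),\qquad \operatorname{Re}h_s(xe^{i\theta})=\frac12+\frac14\Big(\frac xs+\frac sx\Big)\cos\theta\ \ge\ h_s(x)\cos\theta. \tag{3.2}$$

Given $\sigma>0$, let $h_0=h_s(\sigma)$, and let $N$ be the smallest positive integer with $N^2\ge h_0-1$. Note that $N\le2\sqrt{h_0}$. Define

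$$\phi_{\sigma,s}(z)=(1-h_0u)\prod_{j=1}^{N-1}\Big(1-\frac{u}{\sin^2(j\pi/N)}\Big),\qquad u=\frac1{h_s(z)}.$$

This function vanishes at $\sigma$ and equals $1$ at $0$ and $\infty$. Its only pole is $-s$, of order $2N$.

**Proposition 3.1.** *The filter $\phi=\phi_{\sigma,s}$ satisfies*

1. *$|\phi|\ge1$ on the imaginary axis;*
2. *$|\phi(z)|\le1$ whenever $\operatorname{Re}h_s(z)\ge h_0/2$;*
3. *$|\phi|\le1$ on $(0,\infty)$.*

*Proof.* Since $\sin(j\pi/N)\ge2/N$, every factor of $\phi$ has the form $(h_s-\alpha)/h_s$ with $1\le\alpha\le h_0$. Its modulus is at most $1$ if $\operatorname{Re}h_s\ge\alpha/2$, and at least $1$ if $\operatorname{Re}h_s\le\alpha/2$. On the imaginary axis $\operatorname{Re}h_s=1/2$. This proves the first two claims.

For $z>0$, write $u=\sin^2\theta\in(0,1]$. If $h_0u\le2$, the second claim applies. Otherwise we use the fact that the product over $j$ is the normalized Fejér kernel $\sin^2(N\theta)/(N^2\sin^2\theta)$. It gives

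$$|\phi(z)|\le\frac{h_0u-1}{N^2u}\le\frac{h_0-1}{N^2}\le1.\qquad\square$$

An update (3.1) with $\phi_{\sigma,s}$ takes the $2N\le4\sqrt{h_s(\sigma)}$ solves $(M+sI)^{-j}w$, $1\le j\le2N$. The columns of $W$ remain in $\operatorname{span}(B)$ plus the span of the solves already made. Hence successive updates form an admissible sequence of solves.

**Proposition 3.2.** *Let $W$ result from $B$ by finitely many such updates. Let $\mathcal U$ be the span of all their solves, and let $Q$ be the orthogonal projector onto $\mathcal U^\perp$. Then $E(\mathcal U)\preceq QX(W)Q$.*

*Proof.* Consider one update. The function $(\phi(z)-\phi(-i\omega))/(z+i\omega)$ is a linear combination of $(z+s)^{-j}$, $1\le j\le2N$. Therefore

$$Q(M+i\omega I)^{-1}\phi(M)w=\phi(-i\omega)\,Q(M+i\omega I)^{-1}w.$$

Since $|\phi(-i\omega)|\ge1$, formula (2.1) gives $QX(\phi(M)w)Q\succeq QX(w)Q$. Thus no update decreases $QX(W)Q$, which initially equals $E(\mathcal U)$. $\square$

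### 3.2. Selection of the zero and the direction

It remains to make $X(W)$ small with few updates. The filters are not contractive on the right half-plane, so we measure progress on smaller domains.

Let $\Omega$ be a disk or sector in the right half-plane, symmetric about the real axis. Let $g$ map $\Omega$ conformally onto the right half-plane, with $g(\Omega\cap\mathbb R)=(0,\infty)$. Let $M_0$ be a principal submatrix of $M$ with spectrum in $\Omega$, and let $W_0$ consist of the corresponding rows of $W$. Given a real weight function $\gamma$, define the *local Gramian* $G=G(W)$ by

$$g(M_0)\,G+G\,g(M_0)=\gamma(M_0)W_0W_0^T\gamma(M_0). \tag{3.3}$$

**Proposition 3.3.** *Consider updates (3.1) in which $|\phi|\le1$ on $\Omega$.*

1. *For every $d$, $G(W^+)\preceq G(W)$.*
2. *If $\|G(W)\|_2>\vartheta>0$, there are $\sigma\in\Omega\cap\mathbb R$ and $d$ such that every such $\phi$ with $\phi(\sigma)=0$ gives $n_\vartheta(G(W^+))\le n_\vartheta(G(W))-1$.*
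3. *If $\|G(W)\|_2\ge3\vartheta$, this $\sigma$ satisfies $\lambda_{\min}(g(M_0))\le g(\sigma)\le2\|g(M_0)\|_2$.*

*Proof.* Let $x_i$ be the diagonal entries of $M_0$. Suppose that $\psi$ is holomorphic on $\Omega$, real on $\Omega\cap\mathbb R$, and bounded by $1$. By Pick's theorem [8, Ch. I], the matrix with entries

$$\frac{1-\psi(x_i)\psi(x_j)}{g(x_i)+g(x_j)}$$

is positive semidefinite. Hence multiplying a single column by $\psi(M_0)$ does not increase its local Gramian. Taking $\psi=\phi$ proves the first claim.

For the second claim, write $L=g(M_0)$, $\widetilde W=\gamma(M_0)W_0$, $G=G(W)$ and $S=G-\vartheta I$. The matrix $T=(G+\vartheta I)^{-1}S$ is symmetric, and its largest eigenvalue lies in $(0,1)$. Let $v$ attain

$$\frac1\mu=\max_{v\ne0}\frac{v^TTv}{v^TLv}>0.$$

Then $\mu Sv=(G+\vartheta I)Lv$. With $y=Sv$, equation (3.3) gives

$$(L+\mu I)y=\widetilde W\widetilde W^Tv,\qquad 2\mu\,v^Ty=\|\widetilde W^Tv\|^2+2\vartheta\,v^TLv. \tag{3.4}$$

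In particular $v^Ty>0$, so $y\ne0$ and $\widetilde W^Tv\ne0$. Choose

$$\sigma=g^{-1}(\mu),\qquad d=\widetilde W^Tv/\|\widetilde W^Tv\|.$$

If $\phi(\sigma)=0$, the Schwarz lemma gives $\phi=\psi\cdot(g-\mu)/(g+\mu)$ with $|\psi|\le1$ on $\Omega$. The first paragraph, (2.2) and (3.4) now yield

$$G(W^+)-\vartheta I\ \preceq\ S-\frac{2\mu\,yy^T}{\|\widetilde W^Tv\|^2}\ \preceq\ S-\frac{Svv^TS}{v^TSv}.$$

The last matrix is a Wedderburn reduction of $S$. It annihilates $v$ and agrees with $S$ on the $S$-orthogonal complement of $v$. Since $v^TSv>0$, it has one positive eigenvalue fewer than $S$.

The third claim follows from the definition of $\mu$, because then $\lambda_{\max}(T)\in[\frac12,1)$. $\square$

For the half-plane and the ADI filter, this reduction is a state-space form of Adamjan–Arov–Krein theory [1, 9, 14], and we claim no novelty for that case. What we use is that it tolerates an arbitrary extra contractive factor $\psi$. Updates in different directions do not commute, so $\sigma$ and $d$ must be selected again after every update.

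### 3.3. Outline of the construction

When $\sigma$ is far from $s$, the filter has high degree and can be large at nonreal points near $s$. We therefore divide the spectrum into bands and treat those nearest to the poles first.

For $J\in\mathbb Z$, let $x_J=(8/7)^{2J}$. Band $J$ is the interval $[\frac78x_J,\frac87x_J)$, and $D_J$ is the open disk with diameter $(\frac34x_J,\frac43x_J)$. Let $M_J$, $W_J$ and $X_J(W)$ be the submatrices of $M$, $W$ and $X(W)$ belonging to eigenvalues in band $J$. Let $G_J(W)$ be the local Gramian (3.3) with $M_0=M_J$, $\Omega=D_J$ and

$$\gamma(z)=\frac1{z-\frac34x_J},\qquad g(z)=\gamma(z)-\frac{12}{7x_J}.$$

For a finite set $\Sigma\subset(0,\infty)$, put $c_\Sigma(x)=\min_{s\in\Sigma}\sqrt{h_s(x)}$.

**Construction 3.4.** The input is $M$, $B$, $\Sigma$ and $\tau>0$.

1. Set $W=B$. Order the bands that contain eigenvalues by increasing $c_\Sigma(x_J)$.
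2. For each band $J$ in this order, let $s\in\Sigma$ attain $c_\Sigma(x_J)$. While $\|G_J(W)\|_2>\tau$:
   - select $\sigma$ and $d$ by Proposition 3.3, applied to $G_J$ with $\vartheta=\tau$;
   - update the whole block $W$ by (3.1) with $\phi=\phi_{\sigma,s}$.
3. Return the span $\mathcal U$ of all the solves.

## 4. Upper bounds on the number of solves

We first show that the effective ranks of the $G_J$ sum to at most a constant multiple of $\rho(X)$, however many bands there are. The trace-norm bound follows. We then use a single sector to obtain explicit constants in the spectral norm.

### 4.1. Localization of the effective rank

Put $k_J(x)=2xx_J/(x^2+x_J^2)$.

**Lemma 4.1.** *For every $W$, $X_J(W)\preceq G_J(W)$. Moreover,*

$$\rho(G_J(B))\le89\operatorname{tr}\big[k_J(M)\Pi(X)\big].$$

*Proof.* Let $L$ be symmetric, $0<\delta<\lambda_{\min}(L)$, and $F\succeq0$. Suppose that

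$$LZ+ZL=F,\qquad (L-\delta I)Z'+Z'(L-\delta I)=F.$$

Then $Z'=\int_0^\infty e^{2\delta t}e^{-tL}Fe^{-tL}dt\succeq Z$. Hence $\operatorname{tr}[F(\tau I+Z')^{-1}]\le\operatorname{tr}[F(\tau I+Z)^{-1}]$, and (2.4) gives

$$\rho(Z')\le\frac{\|L\|_2}{\lambda_{\min}(L)-\delta}\,\rho(Z). \tag{4.1}$$

Apply this first with $L=M_J$, $Z=X_J(W)$ and $\delta=\frac34x_J$. The factor in (4.1) is at most $64/7$. The resulting $Z'$ also satisfies

$$\gamma(M_J)Z'+Z'\gamma(M_J)=\gamma(M_J)W_JW_J^T\gamma(M_J).$$

Apply the argument again with $L=\gamma(M_J)$ and $\delta=12/(7x_J)$. The new solution is $G_J(W)$. The spectrum of $x_J\gamma(M_J)$ lies in $[28/11,8]$, so the factor is at most $77/8$. Thus

$$X_J(W)\preceq G_J(W),\qquad \rho(G_J(W))\le88\,\rho(X_J(W)).$$

Next take $L=(M+ix_JI)^{-1}$ and $R=LB$. Then $LX+XL^*=RR^*$ and $L+L^*=k_J(M)/x_J$. The same relations hold for the submatrices of band $J$. Write $X_J=X_J(B)$. By (2.4),

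$$\operatorname{tr}\big[k_J(M_J)\Pi(X_J)\big]=x_J\operatorname{tr}\big[R_J^*(\tau I+X_J)^{-1}R_J\big]\le x_J\operatorname{tr}\big[R^*(\tau I+X)^{-1}R\big]=\operatorname{tr}\big[k_J(M)\Pi(X)\big].$$

The inequality follows by restricting $v$ to band $J$ in the formula $z^*H^{-1}z=\max_v(2\operatorname{Re}v^*z-v^*Hv)$, with $H=\tau I+X$. Since $k_J\ge112/113$ on band $J$, the lemma follows. $\square$

### 4.2. Error in the trace norm

**Theorem 4.2.** *Construction 3.4 terminates after $m$ solves, where*

$$m\le C\operatorname{tr}\big[c_\Sigma(M)\Pi(X)\big],\qquad \operatorname{tr}E(\mathcal U)\le C\tau\rho(X).$$

*Proof.* Consider an update for band $J$, with zero $\sigma\in D_J$ and pole $s$. Let $J'$ be $J$ or any later band. The ordering gives

$$h_s(x_{J'})\ge c_\Sigma(x_{J'})^2\ge c_\Sigma(x_J)^2=h_s(x_J).$$

For $z\in D_{J'}$ we have $\frac34<|z|/x_{J'}<\frac43$ and $\cos\arg z\ge\frac{24}{25}$. By (3.2),

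$$\operatorname{Re}h_s(z)\ge\tfrac{24}{25}\cdot\tfrac34\,h_s(x_{J'})\ge\tfrac{24}{25}\cdot\tfrac34\cdot\tfrac34\,h_s(\sigma)>\tfrac12h_s(\sigma).$$

Proposition 3.1 shows that the filter is bounded by $1$ on $D_{J'}$.

By Proposition 3.3, therefore, $G_J(W)$ does not increase at any time up to the completion of band $J$. Each update for that band lowers $n_\tau(G_J(W))$. By (2.3), the band takes at most $2\rho(G_J(B))$ updates, and each uses at most $4\sqrt{h_s(\sigma)}\le5c_\Sigma(x_J)$ solves.

When band $J$ is completed, $G_J(W)\preceq G_J(B)$ and $G_J(W)\preceq\tau I$. Lemma 4.1 and (2.3) then give

$$\operatorname{tr}X_J(W)\le\operatorname{tr}G_J(W)\le2\tau\rho(G_J(B)).$$

Later filters need not be contractive on $D_J$. They are contractive on $(0,\infty)$, however, so they do not increase the norm of any row of $W$. Hence they do not increase $\operatorname{tr}X_J(W)=\frac12\|M_J^{-1/2}W_J\|_F^2$. Together with Proposition 3.2, this shows

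$$m\le10\sum_Jc_\Sigma(x_J)\rho(G_J(B)),\qquad \operatorname{tr}E(\mathcal U)\le2\tau\sum_J\rho(G_J(B)).$$

Finally, $k_J(x)\le2e^{-|\log(x/x_J)|}$, and $c_\Sigma(x_J)\le e^{|\log(x/x_J)|/2}c_\Sigma(x)$ by (3.2). Summing geometric series gives

$$\sum_Jk_J(x)\le C,\qquad \sum_Jc_\Sigma(x_J)k_J(x)\le Cc_\Sigma(x).$$

Both claims now follow from Lemma 4.1. $\square$

**Corollary 4.3.** *For every $M$, $B$ and $r\ge1$, the bound $\operatorname{tr}E(\mathcal U)\le C\varepsilon_r$ can be attained*

1. *by at most $C\nu r$ solves with the fixed poles $ae^{(j-1/2)\ell}$, $1\le j\le q$;*
2. *by at most $C\nu r/\min\{q,1+\ell\}$ solves with $q$ poles that depend on the data.*

*Proof.* Take $\tau=\varepsilon_r/r$. Then $\rho(X)\le r+\varepsilon_r/\tau=2r$, which gives the error bound. For the fixed poles, $c_\Sigma\le\cosh(\ell/4)\le\nu$ on $[a,b]$. This proves the first claim.

For the second, put $\ell'=\ell+2$ and $\theta_0=\min\{2q,\ell'\}$. For $0\le\theta\le\theta_0$, let

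$$\Sigma_\theta=\{ae^{(j-1/2)\ell'-\theta}:1\le j\le q\}.$$

The intervals of length $\ell'$ centered at the logarithms of these poles cover $[\log a,\log b]$. Thus, for $x\in[a,b]$, $c_{\Sigma_\theta}(x)$ is unchanged if $j$ runs through all integers. With that extension it is $\ell'$-periodic in $\theta$, so

$$\frac1{\theta_0}\int_0^{\theta_0}c_{\Sigma_\theta}(x)\,d\theta\le\frac1{\theta_0}\int_{-\ell'/2}^{\ell'/2}\cosh\frac t2\,dt\le\frac{4\nu}{\theta_0}.$$

Consequently, some $\theta$ satisfies $\operatorname{tr}[c_{\Sigma_\theta}(M)\Pi(X)]\le8\nu r/\theta_0$. $\square$

### 4.3. One pole per decade

In this subsection $G(W)$ denotes the local Gramian with $M_0=M$ and

$$\Omega=\{|\arg z|<\pi/3\},\qquad g(z)=z^{3/2},\qquad \gamma(z)=\sqrt{3/2}\,z^{1/4}.$$

**Lemma 4.4.** *For every $W$, $X(W)\preceq G(W)$. If $\tau=\lambda_{r+1}>0$, then $n_{10\tau}(G(B))\le10r$.*

*Proof.* Put $\mathcal C_\xi Z=M^{i\xi}ZM^{-i\xi}$, $F_0=M^{-1/2}WW^TM^{-1/2}$ and $\delta=2\pi/3$. We use the Fourier transform

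$$\int_{\mathbb R}\frac{e^{i\xi t}\,d\xi}{2\cosh(\pi\xi/k)}=\frac{k}{2\cosh(kt/2)},$$

a standard tool for Lyapunov operators; see [4, Ch. 5]. Applied entrywise with $k=1$ and $k=3/2$, it gives

$$X(W)=\int_{\mathbb R}\frac{\mathcal C_\xi F_0}{2\cosh\pi\xi}\,d\xi,\qquad G(W)=\int_{\mathbb R}\frac{\mathcal C_\xi F_0}{2\cosh\delta\xi}\,d\xi. \tag{4.2}$$

The first claim follows by comparing the weights.

Now take $W=B$, and define the positive maps $\mathcal A_\pm Z=\delta\int_0^\infty e^{-\delta\zeta}\mathcal C_{\pm\zeta}Z\,d\zeta$. They fix the identity. We claim that

$$X\preceq\tfrac52\mathcal A_\pm X,\qquad G(B)\preceq\tfrac52(\mathcal A_+X+\mathcal A_-X). \tag{4.3}$$

By (4.2), $\mathcal C_\zeta X\succeq e^{-\pi|\zeta|}X$. This proves the first inequality, since $\delta/(\pi+\delta)=2/5$. For the second, the weight of $\mathcal C_\xi F_0$ in $\mathcal A_+X+\mathcal A_-X$ is

$$\delta\int_{\mathbb R}\frac{e^{-\delta|\xi-\zeta|}}{2\cosh\pi\zeta}\,d\zeta\ \ge\ \frac\delta2e^{-\delta|\xi|}\int_{\mathbb R}e^{-(\pi+\delta)|\zeta|}d\zeta=\frac25e^{-\delta|\xi|}\ \ge\ \frac25\cdot\frac1{2\cosh\delta\xi}.$$

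Let $F$ be the positive part of $X-\tau I$. It has rank at most $r$, and $F\preceq X\preceq\tau I+F$. Put $Z_\pm=\mathcal A_\pm F$. Then (4.3) gives $F\preceq\frac52(\tau I+Z_\pm)$. Also, $L_\pm Z_\pm+Z_\pm L_\pm^*=F$, where $L_\pm=\frac12I\mp\frac i\delta\log M$. By (2.4),

$$\rho(Z_\pm)=\operatorname{tr}\big[(\tau I+Z_\pm)^{-1/2}F(\tau I+Z_\pm)^{-1/2}\big]\le\tfrac52r.$$

Thus $n_\tau(Z_\pm)\le5r$. Since $G(B)\preceq\frac52(2\tau I+Z_++Z_-)$, the Rayleigh quotient of $G(B)$ is at most $10\tau$ on a subspace of codimension at most $10r$. $\square$

**Theorem 4.5.** *Let $\Sigma=\{10^{j-1/2}a:1\le j\le\lceil\log_{10}(2\kappa)\rceil\}$. For every $M$, $B$ and $r\ge1$, some sequence of at most $20r$ solves with poles in $\Sigma$ gives*

$$\|E(\mathcal U)\|_2\le30\lambda_{r+1}.$$

*Proof.* Put $\vartheta=10\lambda_{r+1}$ and start from $W=B$. While $\|G(W)\|_2\ge3\vartheta$, select $\sigma$ and $d$ by Proposition 3.3. Its third claim gives $\sigma\in[a,2b]$. Some $s\in\Sigma$ is within a factor $\sqrt{10}$ of $\sigma$, so $h_s(\sigma)<3/2$. The filter $\phi_{\sigma,s}$ then has $N=1$ and costs two solves. It is bounded by $1$ on $\Omega$, because $\operatorname{Re}h_s\ge3/4$ there by (3.2).

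Each update with this filter lowers $n_\vartheta(G(W))$. By Lemma 4.4, the process stops after at most $10r$ updates. At that point $X(W)\preceq G(W)\preceq3\vartheta I$, and Proposition 3.2 applies. $\square$

**Corollary 4.6.** *Let $V$ be an orthonormal basis of the space $\mathcal V$ from Theorem 4.5. Let $H=V^TMV$, and let $Y$ solve $HY+YH=V^TBB^TV$. Then*

$$\|X-VYV^T\|_2\le(2+\sqrt\kappa)\sqrt{30\lambda_1\lambda_{r+1}}.$$

*Proof.* Put $Q=I-VV^T$ and $e=\|QX\|_2\le\sqrt{\lambda_1\|QXQ\|_2}$. Then $\|X-VV^TXVV^T\|_2\le2e$. The difference $Z=Y-V^TXV$ satisfies

$$HZ+ZH=H^{1/2}F+F^TH^{1/2},\qquad F=H^{-1/2}V^TMQXV,\qquad \|F\|_2\le\sqrt b\,e.$$

By Cauchy–Schwarz, $\|\int_0^\infty e^{-tH}H^{1/2}Fe^{-tH}dt\|_2\le\|F\|_2/(2\sqrt a)$. Hence $\|Z\|_2\le\sqrt\kappa\,e$. $\square$

## 5. Lower bounds

All examples in this section have $p=1$. By induction on the solves, every vector of $\mathcal V$ then has the form

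$$f(M)B,\qquad f(z)=\frac{P(z)}{\prod_{j=1}^m(z+s_j)},\qquad \deg P\le m. \tag{5.1}$$

### 5.1. The number of solves

The argument is a Bernstein–Walsh estimate of classical type; see [12] for the potential theory. Introduce the coordinates

$$y(s)=\log\frac{s+a}{s+b}\in[-\log\kappa,0)\quad(s\ge0),\qquad v(x)=\log\frac{x-a}{b-x}\quad(a<x<b).$$

The function $\sqrt{(a-z)/(b-z)}$ maps $\overline{\mathbb C}\setminus[a,b]$ onto the right half-plane. It sends $-s$ to $e^{y(s)/2}$ and $\infty$ to $1$. The half-plane formulas show that the Green function between $-s$ and $-s'$ is $\Gamma(y(s)-y(s'))$, and that the harmonic measure at $-s$ is $\omega_{y(s)}$, where

$$\Gamma(t)=\log\coth\frac{|t|}4,\qquad d\omega_t=\frac{dv}{2\pi\cosh((v-t)/2)}.$$

Let $\Delta_t=\{x:|v(x)-t|\le1\}$. Then $\omega_t(\Delta_t)>1/4$. Since $0<d\log x/dv<1$, the endpoints of $\Delta_t$ have ratio at most $e^2$.

**Lemma 5.1.** *Let $\mathcal T\subset(-\log\kappa,0)$ be finite and nonempty, and let $\Lambda,K>0$. For every sufficiently large integer $k$, there are $M$ and a single column $B$ with the following property. Put $r=k|\mathcal T|$. If $m\le\Lambda r$ solves with any poles $s_j\ge0$ give $\operatorname{tr}E(\mathcal V)\le K\varepsilon_r$, then*

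$$\sum_{j=1}^m\Gamma\big(t-y(s_j)\big)\ge\frac k6\qquad\text{for all }t\in\mathcal T.$$

*Proof.* Consider the measure

$$\mu=\sum_{t\in\mathcal T}\big(\omega_t|_{\Delta_t}+4^{-k}\omega_t\big).$$

Replace each of its $2|\mathcal T|$ terms by a Riemann sum with the same mass and with nodes in the same interval. Call the result $\widehat\mu$. We take the sums so fine that

$$\int|e|^2d\mu\le2\int|e|^2d\widehat\mu \tag{5.2}$$

for every $e=P/\prod_{j=0}^m(x+s_j)$ with $m\le\Lambda r$, $\deg P\le m+1$ and $s_j\ge0$. This is possible by compactness. Indeed, normalize the coefficients of $P$, divide each linear factor by $1+s_j$, and allow $s_j=\infty$. The resulting family is compact in $C[a,b]$ and does not contain zero.

Let $M$ carry the nodes of $\widehat\mu$ on its diagonal, and let $B$ contain the square roots of the weights.

Let $\sigma_t$ be the geometric mean of the endpoints of $\Delta_t$, and put

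$$\beta(x)=\prod_{t\in\mathcal T}\Big(\frac{x-\sigma_t}{x+\sigma_t}\Big)^k.$$

Then $|\beta|\le1$ on $[a,b]$, and $|\beta|\le\tanh^k(1/2)\le2^{-k}$ on each $\Delta_t$. By (2.2), $X-X(\beta(M)B)$ has rank at most $r$. Hence

$$\varepsilon_r\le\operatorname{tr}X(\beta(M)B)=\int\frac{\beta^2}{2x}\,d\widehat\mu\le\frac{|\mathcal T|}a4^{-k}.$$

Fix $t\in\mathcal T$, and let $s>0$ satisfy $y(s)=t$. If some $s_j$ equals $s$, the claim is trivial, so assume otherwise. By (2.2),

$$2s\operatorname{dist}\big((M+sI)^{-1}B,\mathcal V\big)^2\le\operatorname{tr}E(\mathcal V)\le K\varepsilon_r.$$

Choose $f$ in (5.1) attaining this distance, and put $R(z)=1-(z+s)f(z)$. Applying (5.2) to $R/(x+s)$ gives

$$\int\big(1+4^k\mathbf 1_{\Delta_t}\big)|R|^2\,d\omega_t\le K',$$

where $K'$ is independent of $k$ and of the poles. Jensen's inequality yields

$$\int\log|R|\,d\omega_t\le\tfrac12\log K'-\tfrac k4\log2.$$

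Now $R(-s)=1$. The poles of $R$, counted with multiplicity, are among $-s_1,\dots,-s_m,\infty$. Subtracting their Green functions from $\log|R|$ leaves a subharmonic function that is bounded above. Therefore

$$0\le\int\log|R|\,d\omega_t+\Gamma(t)+\sum_{j=1}^m\Gamma\big(t-y(s_j)\big).$$

Since $\frac14\log2>\frac16$, the claim follows for large $k$. $\square$

We can now complete the answer to the question of section 1.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, for all $\kappa>1$ and $q\ge1$,*

$$c\,\kappa^{1/(4q)}\le\Lambda_{\rm fix}(\kappa,q)\le C\,\kappa^{1/(4q)},$$

$$\frac{c\,\kappa^{1/(4q)}}{\min\{q,\,1+q^{-1}\log\kappa\}}\le\Lambda_{\rm ad}(\kappa,q)\le\frac{C\,\kappa^{1/(4q)}}{\min\{q,\,1+q^{-1}\log\kappa\}}.$$

*Proof.* The upper bounds are Corollary 4.3.

Both quantities are at least $1$. To see this, take $n=r$, distinct eigenvalues, and $B=(1,\dots,1)^T$. Then $X\succ0$ and $\varepsilon_r=0$, which forces $m\ge r-1$. This proves the lower bounds for $\ell\le8$, so assume $\ell>8$.

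Let $\Lambda$ and $K$ be admissible in Definition 2.1. Apply Lemma 5.1 to a set $\mathcal T\subset(-q\ell,0)$ whose points are at least $1$ apart. Call $t\in\mathcal T$ *far* if $|t-y(s)|\ge\ell/2-2$ for every $s\in\Sigma$. Each pole thus excludes an open interval of length $\ell-4$.

Since $\Gamma(t)\le4e^{-|t|/2}$ for $|t|\ge2$, every solve satisfies

$$\sum_{t\text{ far}}\Gamma\big(t-y(s_j)\big)\le C/\nu.$$

Sum the inequality of Lemma 5.1 over the far points and use $m\le\Lambda k|\mathcal T|$. This gives

$$\Lambda\ge c\,\nu\,\frac{\#\{\text{far points}\}}{|\mathcal T|}. \tag{5.3}$$

If $\Sigma$ is fixed in advance, the excluded intervals do not cover $(-q\ell,0)$. Taking $\mathcal T$ to be one far point gives $\Lambda_{\rm fix}\ge c\nu$.

For adapted poles, $\mathcal T$ must be chosen first. We use two choices.

- Take $\mathcal T=\{-1-i(\ell-2):0\le i\le q\}$. Each pole excludes at most one point, so at least one is far. By (5.3), $\Lambda_{\rm ad}\ge c\nu/(q+1)$.
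- Take all integers in $(-q\ell,0)$. There are between $q\ell-1$ and $q\ell$ of them, and each pole excludes at most $\ell-3$. At least $2q$ are far, so $\Lambda_{\rm ad}\ge c\nu/\ell$.

Together these give the remaining bound. $\square$

### 5.2. The square root in the solution error

Theorem 4.5 bounds the projection error by a multiple of $\lambda_{r+1}$, whereas Corollary 4.6 involves $\sqrt{\lambda_1\lambda_{r+1}}$. For poles fixed in advance this loss is unavoidable, even for $r=1$ and with the best choice of $Y$.

**Proposition 5.3.** *Fix a finite set $\Sigma$ and an integer $m$. There are $M$, columns $B_\eta$, and $c_0>0$ such that $\lambda_1=\Theta(1)$ and $\lambda_2=O(\eta^2)$ as $\eta\to0^+$, but*

$$\|X-VYV^T\|_2\ge c_0\eta$$

*for every $Y$ and every basis $V$ of a space generated by $m$ solves with poles in $\Sigma$. One solve with a suitable pole outside $\Sigma$ gives an error $O(\eta^2)$.*

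*Proof.* Choose $\sigma\in[a,b]\setminus\Sigma$ and distinct $\xi_1,\dots,\xi_{m+2}\in[a,b]$. Set

$$M=\operatorname{diag}(\sigma,\xi_1,\dots,\xi_{m+2}),\qquad B_\eta=(1,\eta,\dots,\eta)^T.$$

Then $\lambda_1\to1/(2\sigma)$, and $\lambda_2=O(\eta^2)$ by interlacing.

The first column of $X$ is $z=(M+\sigma I)^{-1}B_\eta$. The first column of $VYV^T$ has the form (5.1). The last $m+2$ entries of their difference are

$$\eta\Big(\frac1{\xi_i+\sigma}-f(\xi_i)\Big).$$

They cannot all vanish, since $\prod_j(x+s_j)-(x+\sigma)P(x)$ has degree at most $m+1$ and is nonzero at $-\sigma$. The vectors $(f(\xi_i))_i$ range over finitely many subspaces, none depending on $\eta$. The vector $(1/(\xi_i+\sigma))_i$ has positive distance from their union, which gives $c_0$.

Finally, (2.2) gives $X-2\sigma zz^T=X((M-\sigma I)z)=O(\eta^2)$. $\square$

**Discussion.** By Theorem 5.2, the overhead stays bounded as $\kappa\to\infty$ exactly when $q$ grows at least in proportion to $\log\kappa$. This holds for both fixed and adapted poles.

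Below that range the growth is slow. The symmetric six-pole experiments in [17] use *gas_sensor*, *boneS01* and *Laplace3D*. The spectral estimates listed there give $\kappa^{1/24}\approx2.2$, $2.0$ and $1.4$. The reported dimensions are at most about $1.5$, $1.25$ and $1.08$ times those of the fully adaptive method. This is consistent with our results, but does not follow from them.

When $p=q=1$, no directions need to be chosen, because the shift-and-invert Krylov space contains all the vectors (5.1). Corollary 4.3 then applies to a standard method. With the pole $\sqrt{ab}$, its projection error after $C\kappa^{1/4}r$ steps has trace at most $C\varepsilon_r$, for every starting vector and every $r$.

## 6. Conclusion

For symmetric Lyapunov equations, we have determined up to absolute constants the number of solves that a tangential rational Krylov space with $q$ poles needs to compete with an optimal subspace. One fixed pole per decade reduces the overhead to a constant for every $B$. Free poles keep an advantage for approximations of the form $VYV^T$, where they can square the error.

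The construction uses local Gramians that are not cheaply available. It remains open whether an inexpensive selection rule, such as the sketched residual rule of [17], attains the same bounds. The corresponding question for nonsymmetric $A$ is also open.

## References

[1] V. M. Adamjan, D. Z. Arov, and M. G. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR-Sb., 15 (1971), pp. 31–73.

[2] B. Beckermann, *An error analysis for rational Galerkin projection applied to the Sylvester equation*, SIAM J. Numer. Anal., 49 (2011), pp. 2430–2450.

[3] F. Bělík, Y. Chen, and A. Narayan, *Greedy rational approximation for frequency-domain model reduction of parametric LTI systems*, arXiv:2512.23814.

[4] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[5] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal., 43 (2011), pp. 1457–1472.

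[6] V. Druskin, L. Knizhnerman, and V. Simoncini, *Analysis of the rational Krylov subspace and ADI methods for solving the Lyapunov equation*, SIAM J. Numer. Anal., 49 (2011), pp. 1875–1898.

[7] V. Druskin, V. Simoncini, and M. Zaslavsky, *Adaptive tangential interpolation in rational Krylov subspaces for MIMO dynamical systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 476–498.

[8] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[9] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

[10] L. Knizhnerman and V. Simoncini, *Convergence analysis of the extended Krylov subspace method for the Lyapunov equation*, Numer. Math., 118 (2011), pp. 567–586.

[11] T. Penzl, *A cyclic low-rank Smith method for large sparse Lyapunov equations*, SIAM J. Sci. Comput., 21 (2000), pp. 1401–1418.

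[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[13] A. Townsend and H. Wilber, *On the singular values of matrices with high displacement rank*, Linear Algebra Appl., 548 (2018), pp. 19–41.

[14] S. Treil and A. Volberg, *A fixed point approach to Nehari's problem and its applications*, Oper. Theory Adv. Appl., 71 (1994), pp. 165–186.

[15] T. Wolf, H. K. F. Panzer, and B. Lohmann, *ADI iteration for Lyapunov equations: a tangential approach and adaptive shift selection*, arXiv:1312.1142.

[16] F. Xue and T. Zhang, *Sketched tangential rational Krylov methods for large Sylvester and Riccati equations*, arXiv:2612.00955.

[17] T. Zhang and F. Xue, *A fast tangential rational Krylov subspace method with randomized sketching for large Lyapunov matrix equations*, arXiv:2611.33684.
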